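# Principal zero regression: dimension reduction for heteroscedasticity with an arbitrary mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the directions that drive heteroscedasticity can be found without learning the regression function. For a sub-Gaussian response, the answer depends on the complex zeros of the conditional moment generating function. We propose principal zero regression (PZR), which estimates all directions along which these zeros move at the root-$n$ rate. It needs no linearity condition, no location-scale model and no regularity of the mean beyond boundedness. The rate is uniform over classes in which the mean has no consistent estimator. For bounded responses, and for location-scale models with non-normal errors, these are all the heteroscedastic directions. Whenever a direction is left out, no method estimates the heteroscedastic subspace locally uniformly faster than $1/\log n$. For location-scale errors with sufficiently many zeros, such as contaminated normal errors, the root-$n$ rate holds uniformly over all means within any given bound, and no estimate of the mean is used.

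**MSC 2020 subject classifications:** 62G08, 62G20, 62H12.

**Keywords and phrases:** Conditional moment restriction, entire function, heteroscedasticity, nuisance function, sufficient dimension reduction.

## 1. Introduction

### 1.1. Background on dimension reduction for heteroscedasticity

Sufficient dimension reduction (SDR) looks for a matrix $B$ with few columns such that $Y\perp X\mid B^\top X$, where $X\in\mathbb R^p$. The smallest column space of such a matrix is the central subspace $\mathcal S_{Y|X}$ [4]. Wang, Shin and Wu [18] pointed out that standard estimators are poor at finding directions that affect only the spread of $Y$, although these are often of scientific interest. Their principal quantile regression (PQR) combines penalized quantile slopes across levels. The slopes lie in $\mathcal S_{Y|X}$ under a linearity condition on $X$, but need not span it. The local quantile method of Kong and Xia [9] is exhaustive when the conditional quantiles are smooth.

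The central subspace does not separate spread from location. If $m(x)=E(Y\mid X=x)$ varies in every direction, then $\mathcal S_{Y|X}=\mathbb R^p$, however simple the heteroscedasticity is. The heteroscedastic directions are described by

$$Y-m(X)\perp X\mid B^\top X. \tag{1.1}$$

We call the smallest such column space the *dispersion subspace* $\mathcal S_{\rm disp}$. It is also the smallest subspace that determines all differences between conditional quantiles. In the location-scale model

$$Y=m(X)+\sigma(X)\epsilon,\qquad \epsilon\perp X,\quad \sigma>0, \tag{1.2}$$

it is the central variance subspace of Zhu and Zhu [21].

Existing estimators of variance directions require a mean that is structured, smooth or otherwise estimable at a good rate [12, 15, 21]. Variance estimation suggests that this is unavoidable. A rough mean slows the estimation of a variance function [17, 19], and even a constant variance has minimax rate $n^{-1/2}$ only when the mean has Hölder smoothness at least $p/4$ [1].

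Higher-order orthogonality weakens the dependence on the mean [3, 8, 13]. For example, Jin, Mackey and Syrgkanis [8] estimate the $r$th cumulant of independent noise with error of order $n^{-1/2}+\varepsilon^r$, where $\varepsilon$ is the error of a pilot estimate of the mean. The papers [8, 13] also identify normal noise as a barrier to such improvements for treatment effects. A root-$n$ rate obtained from orthogonality of fixed order still requires $\varepsilon$ to vanish polynomially.

### 1.2. Motivation

Consider (1.2) with $\epsilon$ uniform on $[-1,1]$. Variation in $m$ that a fitted model does not resolve is added to the noise, and distorts both residual variances and residual quantiles. However,

$$E(e^{itY}\mid X)=e^{itm(X)}\,\frac{\sin\{t\sigma(X)\}}{t\sigma(X)},\qquad\text{so}\qquad E\{e^{i\pi Y/\sigma(X)}\mid X\}=0$$

for every $m$. An error in the mean multiplies the transform by a factor, and multiplication cannot move a zero.

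This example is not special. Every non-normal sub-Gaussian law has complex zeros, and they determine the law up to convolution with a normal law. We obtain three results from this fact.

1. The subspace along which the zeros move is estimable exhaustively at the root-$n$ rate. The conditional laws are unknown and need not form a location-scale family. Pilot estimates are needed only to a fixed accuracy, which does not shrink with $n$ (Theorem 3).
2. In (1.2), no pilot is needed if the number of simple zeros in a disc grows faster than its radius (Theorem 4).
3. Either the subspace in the first result equals $\mathcal S_{\rm disp}$, or the local minimax error for $\mathcal S_{\rm disp}$ is at least of order $1/\log n$ (Theorem 5).

Several ingredients are classical. Factorization of entire characteristic functions is treated in [11]. Spectral zeros have long been used to identify blur in images [6, 10], and the polynomial carrying the zeros inside a contour comes from [5]. Moment restrictions that are exactly free of incidental parameters are the subject of functional differencing [2]. Our passage from local gradients to a subspace follows [7, 20]. The logarithmic lower bound rests on the confounding familiar from deconvolution with an unknown normal variance [14]. What is new, to our knowledge, is the regression of the zeros on the predictors and the three results above.

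Section 2 develops PZR and its large sample theory. Section 3 removes the pilot, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2. Principal zero regression

### 2.1. Population level

Let $v(x)=\operatorname{var}(Y\mid X=x)$ and define

$$K(z,x)=E\big[\exp\{z(Y-m(x))-z^2v(x)/2\}\mid X=x\big],\qquad z\in\mathbb C .$$

This function has the same zeros as the conditional moment generating function. It carries the conditional cumulants of order three and higher. Fix integers $1\le d<p$ and a constant $\Lambda\ge1$. We use the following conditions.

- **(C1)** $X$ has a density on $\mathcal X=[0,1]^p$ with values in $[1/\Lambda,\Lambda]$.
- **(C2)** $E\{\exp(Y^2/\Lambda^2)\mid X=x\}\le2$ for every $x$.
- **(C3)** For each $z$, $K(z,\cdot)$ belongs to $C^{d+2}(\mathcal X)$. Its partial derivatives of orders $0,\dots,d+2$ are bounded by $\Lambda\exp(\Lambda|z|^2)$.

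Condition (C2) gives $|m|\le\Lambda$ and $v\le\Lambda^2$. Nothing else is assumed about $m$. In (1.2) with a sub-Gaussian error, (C3) holds for some $\Lambda$ whenever $\sigma\in C^{d+2}$. The error need not have a density.

Define the *shape subspace*

$$\mathcal S_{\rm sh}=\operatorname{span}\{\nabla_xK(z,x):z\in\mathbb R,\ x\in\mathcal X\}.$$

The residual in (1.1) has conditional moment generating function $e^{z^2v(x)/2}K(z,x)$. Hence, when $v\in C^1$,

$$\mathcal S_{\rm disp}=\mathcal S_{\rm sh}+\operatorname{span}\{\nabla v(x):x\in\mathcal X\}. \tag{2.1}$$

**Theorem 1.** *Assume (C1)–(C3). For $x,x'\in\mathcal X$, the following are equivalent:*

1. *$K(\cdot,x)=K(\cdot,x')$;*
2. *these two functions have the same zeros, counted with multiplicity;*
3. *one of the two conditional laws of $Y$ is the convolution of the other with a possibly degenerate normal law.*

*If $v\in C^1$, then $\mathcal S_{\rm sh}=\mathcal S_{\rm disp}$ in each of two cases: when no conditional law has a nondegenerate normal factor, as for bounded $Y$; and when (1.2) holds with non-normal $\epsilon$.*

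The bounded case includes models close to those that motivate PQR. Suppose the conditional quantiles are $g(x)+\alpha(\tau)+\beta(\tau)^\top x$, with $\alpha,\beta$ continuous on $[0,1]$ and $g$ any bounded measurable function. Then $\mathcal S_{\rm sh}$ is the span of the differences $\beta(\tau)-\beta(\tau')$.

Individual zeros can collide, so we follow them in groups. A *chart* is a box $D\subset\mathcal X$ together with a radius $\varrho$ such that $K(z,x)\ne0$ for $|z|=\varrho$ and $x\in D$. The number $r$ of zeros inside the circle is then constant on $D$. We can write

$$K(z,x)=W_{a(x)}(z)\,U(z,x),\qquad W_a(z)=z^r+\sum_{j=0}^{r-1}a_jz^j, \tag{2.2}$$

where $a(x)\in\mathbb R^r$ and $U(\cdot,x)$ has no zero in the closed disc. We write $\nabla a$ for the $p\times r$ matrix of gradients.

Given any functions $\tilde m,\tilde v$, put $\Xi(z)=\exp\{z(Y-\tilde m(X))-z^2\tilde v(X)/2\}$. Define the real vector $\psi=(\psi_0,\dots,\psi_{r-1})^\top$ by

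$$\psi_j(a;X,Y)=\frac1{2\pi i}\oint_{|z|=\varrho}\frac{z^j\,\Xi(z)}{W_a(z)}\,dz. \tag{2.3}$$

When $\mathcal S_{\rm sh}\ne\{0\}$, we measure the signal carried by the zeros of modulus at most $R$ by

$$\lambda_R=\inf_{u\in\mathcal S_{\rm sh},\,|u|=1}\int_{\mathcal X}\iota_R(x,u)^2dx,\qquad \iota_R(x,u)=\inf_g\sup_{|z|\le R}|\partial_uK(z,x)-g(z)K(z,x)|.$$

Here $\partial_u=u^\top\nabla_x$ and $g$ ranges over polynomials. Thus $\iota_R$ is the part of the derivative that a multiplicative factor cannot explain.

**Theorem 2.** *Assume (C1)–(C3).*

*(a) In every chart, the columns of $\nabla a(x)$ lie in $\mathcal S_{\rm sh}$. For all $\tilde m,\tilde v$,*

$$E\{\psi(a(x);X,Y)\mid X=x\}=0,\qquad x\in D. \tag{2.4}$$

*(b) If $\mathcal S_{\rm sh}\ne\{0\}$, then $\lambda_R>0$ for all sufficiently large $R$. For such $R$, the gradients from any charts that cover $\mathcal X$ and have radii at least $R$ span $\mathcal S_{\rm sh}$.*

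Equation (2.4) has no remainder, however poor the pilots are. They serve only to locate the zeros roughly and to keep the equations well conditioned.

### 2.2. Finite sample estimation

PZR has three tuning constants, none depending on $n$: a radius $R\ge1$, a threshold $\kappa>0$ and an integer $H$. The pilots satisfy $|\tilde m|\le\Lambda$ and $0\le\tilde v\le\Lambda^2$, and are independent of the observations used below. Split the i.i.d. sample into a fixed number of folds of size $n'\asymp n$.

**Charts.** Divide $\mathcal X$ into $H^p$ equal boxes $D$. On the first fold, let $\tilde K_D(z)$ be the average of $\Xi_i(z)$ over $X_i\in D$. Choose $\varrho_D\in[R,R+1]$ to maximize $\min_{|z|=\varrho}|\tilde K_D(z)|$. Let $\tilde a_D$ be the coefficient vector of the monic polynomial whose zeros are those of $\tilde K_D$ inside this circle. Boxes with no such zero are ignored.

**One pass.** A pass takes a $p\times k$ matrix $\tilde B$ with orthonormal columns, a bandwidth $\ell$ and a polynomial degree.

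1. Form the sets $Q=D\cap\{x:\tilde B^\top x\in\ell(j+[0,1)^k)\}$, $j\in\mathbb Z^k$. Call $Q$ a *cell* if it contains a point $x_Q$ at distance at least $H^{-2}$ from the boundary of $D$. Write $|Q|$ for its volume.
2. Let $b_Q(x)$ be a basis of the polynomials in $x$ of at most the given degree, orthonormal for the uniform law on $Q$. For a coefficient matrix $\theta$, define on any fold
$$\hat F_Q(\theta)=\frac1{n'|Q|}\sum_{X_i\in Q}b_Q(X_i)\,\psi\big(\theta^\top b_Q(X_i);X_i,Y_i\big)^\top .$$
3. Let $\tilde\theta$ represent the constant function $\tilde a_D$. On a new fold, compute the Jacobian $J_Q$ of $\hat F_Q$ at $\tilde\theta$. *Retain* $Q$ if the smallest singular value of $J_Q$ is at least $\kappa$.
4. In each retained cell, use another new fold to iterate $\theta\leftarrow\theta-J_Q^{-1}\hat F_Q(\theta)$ from $\tilde\theta$. Denote the limit by $\hat\theta$, taking $\hat\theta=\tilde\theta$ if the iteration fails. Put $\hat a_Q=\hat\theta^\top b_Q$.
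5. Return the $d$ leading eigenvectors of the candidate matrix
$$\hat M=\sum_{Q\ \rm retained}|Q|\,\nabla\hat a_Q(x_Q)\,\nabla\hat a_Q(x_Q)^\top. \tag{2.5}$$

The first pass uses $\tilde B=I_p$, degree $2$ and $\ell=n^{-1/(2p+3)}$. Each later pass uses the previous eigenvectors and degree $d+1$. It replaces $\ell$ by $\max(\ell^{4/3},\ell_*)$, where $\ell_*=n^{-1/(2d+3)}$. We stop after the pass with $\ell=\ell_*$, so the number of passes is bounded in terms of $p$. Let $\hat P$ be the projection onto the final eigenvectors.

### 2.3. Large sample properties

Let $P$ be the projection onto $\mathcal S_{\rm sh}$ and let $\|\cdot\|$ denote the operator norm.

**Theorem 3.** *Fix $p,d,\Lambda,R$ and $\lambda>0$. There is $\kappa_0>0$, and for each $\kappa\le\kappa_0$ there is $H_0$, such that the following holds for each $H\ge H_0$. Consider all laws satisfying (C1)–(C3) with $\dim\mathcal S_{\rm sh}=d$ and $\lambda_R\ge\lambda$, and all pilots with*

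$$\int_{\mathcal X}\big(|\tilde m-m|+|\tilde v-v|\big)\,dx\le H^{-p-1}. \tag{2.6}$$

*Uniformly over these laws and pilots,*

$$\hat P-P=\frac1{n'}\sum_{i\in\text{last fold}}\varphi_n(X_i,Y_i)+o_p(n^{-1/2}). \tag{2.7}$$

*Given the other folds, $\varphi_n$ is a fixed function with mean zero and uniformly bounded fourth moment. In particular, $\|\hat P-P\|=O_p(n^{-1/2})$.*

By (2.7) and the central limit theorem, the conditional law of $\sqrt n(\hat P-P)$ is approximated by a centered normal law with bounded covariance. Pilot errors of constant size therefore cause no bias at the root-$n$ scale.

Simple pilots satisfy (2.6). On a separate fold, divide $\mathcal X$ into dyadic cubes whose number is of order $\sqrt n$. Use the sample mean and variance in each cube, truncated to the stated ranges.

**Corollary 1.** *Fix the constants as in Theorem 3 and use these pilots. There is $\varepsilon>0$ such that, for any bounded measurable $m_0,v_0$, (2.7) holds uniformly over the laws in Theorem 3 with*

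$$\|m-m_0\|_1+\|v-v_0\|_1\le\varepsilon .$$

*In particular, for every law satisfying (C1)–(C3) with $\dim\mathcal S_{\rm sh}=d$, PZR is root-$n$ consistent once $R$, then $1/\kappa$, then $H$ are large enough.*

### 2.4. Determination of structural dimension

The first candidate matrix does not use $d$. Let $\hat d$ be the number of its eigenvalues that exceed $1/\log n$.

**Corollary 2.** *In the setting of Theorem 3 or Corollary 1, $\Pr(\hat d=d)\to1$ uniformly.*

## 3. Principal zero regression without a pilot

### 3.1. Errors with many zeros

An unresolved mean cannot remove zeros, but it can create false ones. A mean bounded by $A$ has a transform of exponential type, so it creates only $O(R)$ zeros in a disc of radius $R$. If the error has many more, a vote can discard the false zeros.

Consider (1.2) with $L(z)=Ee^{z\epsilon}$ finite for all $z$. Let $N(t)$ count the simple zeros of $L$ in $|z|\le t$, and assume

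$$\limsup_{t\to\infty}N(t)/t=\infty. \tag{3.1}$$

An example is the contaminated normal law $(1-\tau)\mathcal N(0,1)+\tau\mathcal N(0,s^2)$, for any $0<\tau<1$ and $s>1$. Its zeros solve $e^{(s^2-1)z^2/2}=-(1-\tau)/\tau$. They are simple, and $N(t)\asymp t^2$.

### 3.2. Sample estimation

Take $\tilde m=\tilde v=0$, so that $\tilde K_D$ is the average of $e^{zY_i}$ in $D$. Call its distinct zeros in $|z|\le R$ the *starting values* for $D$. Use the cells, degrees and bandwidths of Section 2.2, and modify each pass as follows.

1. For each starting value $\tilde\zeta$, carry out steps 2–4 with $\psi(\zeta;X,Y)=e^{\zeta Y}$ and with $\tilde\zeta$ in place of $\tilde a_D$. Here $\mathbb C$ is identified with $\mathbb R^2$. This gives local polynomials $\hat\zeta_Q$.
2. Call $\tilde\zeta$ *active* if its retained cells make up at least half of the total volume of the cells in $D$. Its *vote* is the volume-weighted average of $\operatorname{Re}\{\nabla\hat\zeta_Q(x_Q)/\tilde\zeta\}$ over those cells.
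3. Let $g_D$ be a centerpoint of the active votes, or zero if there are none. A centerpoint is a point such that every closed half-space containing it contains at least a fraction $1/(p+1)$ of the votes. One always exists [16].
4. Use $\hat M=H^{-p}\sum_Dg_Dg_D^\top$ as the candidate matrix.

**Theorem 4.** *Assume (1.2) and (3.1), with $L$ entire and $\sigma\in C^{d+2}(\mathcal X)$. Suppose that the gradients of $\sigma$ span a subspace of dimension $d$, and let $P$ be the projection onto it. For every $A<\infty$ there is $R$ such that, for all sufficiently small $\kappa$ and then all sufficiently large $H$,*

$$\|\hat P-P\|=O_p(n^{-1/2})$$

*uniformly over all measurable $m$ with $|m|\le A$ and all designs satisfying (C1).*

The error law affects only which tuning constants are adequate. The procedure does not otherwise use it.

## 4. Lower bounds

Let $\mathbb P_0$ satisfy (C1)–(C3), with associated functions $m_0,v_0,K_0$. Suppose $v_0\in C^1$ and $\dim\mathcal S_{\rm disp}=d$. Let $\mathcal U_\varepsilon$ consist of the laws that satisfy (C1)–(C3) with constant $2\Lambda$, have $\dim\mathcal S_{\rm disp}=d$, and obey

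$$\|m-m_0\|_\infty\le\varepsilon,\qquad \|v-v_0\|_{C^1}\le\varepsilon,\qquad \sup_{|z|\le1,\,x}|K-K_0|\le\varepsilon .$$

Only the mean is allowed to be rough in this neighborhood. Write $P_{\rm disp}$ for the projection onto $\mathcal S_{\rm disp}$.

**Theorem 5.** *(a) If $\mathcal S_{\rm sh}=\mathcal S_{\rm disp}$ at $\mathbb P_0$, then for some $\varepsilon>0$, PZR with suitable tuning constants satisfies $\|\hat P-P_{\rm disp}\|=O_p(n^{-1/2})$ uniformly on $\mathcal U_\varepsilon$.*

*(b) Otherwise, for every $\varepsilon>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check P}\ \sup_{\mathcal U_\varepsilon}\Pr\left(\|\check P-P_{\rm disp}\|\ge\frac c{\log n}\right)\ge\frac12,$$

*where the infimum is over all estimators.*

Model (1.2) with normal errors falls under (b). By Theorem 4, an arbitrarily small fixed contamination of the kind in Section 3.1 restores the root-$n$ rate.

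The next result shows that linear growth does not suffice in (3.1). It also shows that some restriction such as (2.6) is necessary in Theorem 3.

**Proposition 1.** *Let $\epsilon$ be uniform on $[-1,1]$, so that $N(t)\sim2t/\pi$. Under (1.2) and (C1), no test distinguishes $\sigma(x)=1+x_1$ from $\sigma(x)=1+x_2$ consistently and uniformly over $|m|\le2$.*

## 5. Conclusion

Under (C1)–(C3), a small unknown perturbation of the mean can hide only one kind of heteroscedastic direction: one along which the residual law changes by added normal noise. The subspace of all other changes can be estimated at the root-$n$ rate without a consistent estimate of the mean.

The results are asymptotic for fixed $p$, and we have not studied the procedure numerically. The constants can be large when the informative zeros are far from the origin, as they are for nearly normal errors. We have not optimized the smoothness order $d+2$ or given a data-driven choice of $R$, $\kappa$ and $H$.

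## Appendix

Constants $c,C$ do not depend on $n$ or $H$. Constants implicit in $O(\cdot)$ may depend on $H$. "With high probability" means with probability tending to one uniformly over the class under consideration. We always condition on the folds already used. By (C3), Vitali's theorem and Cauchy's formula, the $x$-derivatives of $K$ are entire in $z$ and jointly continuous.

### Proof of Theorem 1

Each $K(\cdot,x)$ is entire of order at most two and equals $1+O(z^3)$ at the origin. By Hadamard's factorization theorem, the ratio of two such functions with the same zeros is the exponential of a polynomial of degree at most two. The expansion at the origin forces this ratio to be one. Thus 2 implies 1.

If 1 holds and $v(x)\ge v(x')$, the two moment generating functions differ by the factor belonging to $\mathcal N(m(x)-m(x'),v(x)-v(x'))$. This gives 3. Finally, 3 implies 2 because normal transforms have no zeros.

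For the last assertion, by (2.1) it suffices to show that $K(\cdot,x)$ determines $v(x)$. In the absence of normal factors this follows from 3. In (1.2), $K(z,x)=K_\epsilon(\sigma(x)z)$, where $K_\epsilon$ is defined from $\epsilon$ as $K$ is from $Y$. If $K_\epsilon$ had no zero, the Hadamard argument would give $K_\epsilon\equiv1$, and $\epsilon$ would be normal. The smallest modulus of a zero of $K(\cdot,x)$ is therefore a fixed positive multiple of $1/\sigma(x)$. ∎

### Proof of Theorem 2

(a) The power sums of the zeros in a chart are

$$\frac1{2\pi i}\oint z^j\,\frac{\partial_zK(z,x)}{K(z,x)}\,dz,\qquad j=1,\dots,r. \tag{A.1}$$

By Newton's identities, $a(x)$ is a polynomial function of them. Hence $a\in C^{d+2}$, and $\partial_ua=0$ whenever $u\perp\mathcal S_{\rm sh}$. Moreover,

$$E\{\Xi(z)\mid X=x\}=w(z,x)K(z,x),\qquad w=\exp\{z(m-\tilde m)+z^2(v-\tilde v)/2\}.$$

The $j$th component of (2.4) is thus $(2\pi i)^{-1}\oint z^jwU\,dz$, which vanishes by Cauchy's theorem.

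(b) Write $W=W_{a(x)}$. Differentiating (2.2) gives

$$\partial_uK=U\,\partial_uW+(\partial_uU/U)\,K, \tag{A.2}$$

where $\partial_uU/U$ is holomorphic near the closed disc. The degree of $\partial_uW$ is less than that of $W$. Hence $\partial_ua(x)=0$ if and only if $\partial_uK/K$ has no pole in the disc.

Let $V_R$ be the set of $u$ such that $\partial_uK/K$ has no pole in $|z|<R$ for any $x$. These subspaces decrease with $R$, so they equal a fixed subspace $V$ for all large $R$.

Let $u\in V$. Every point of $\mathcal X$ has relative neighborhoods that are charts of arbitrarily large radius, and $\partial_ua=0$ in each. Along any segment in direction $u$, the multiplicity of a given complex number as a zero is therefore locally constant, hence constant. By Theorem 1, $K$ is constant on the segment. Thus $V\perp\mathcal S_{\rm sh}$.

Fix $R$ with $V_R=V$ and a unit vector $u_0\in\mathcal S_{\rm sh}$. For some $x_0$, the function $\partial_{u_0}K/K$ has a pole in $|z|<R$. There are then a small circle in this disc, free of zeros of $K(\cdot,x_0)$, and a polynomial $f$ such that $\oint f\,\partial_{u_0}K/K\,dz\neq0$. For every polynomial $g$,

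$$\oint f\,\frac{\partial_uK-gK}{K}\,dz=\oint f\,\frac{\partial_uK}K\,dz .$$

By continuity, $\iota_R(x,u)$ is bounded away from zero near $(x_0,u_0)$. A finite cover of the unit sphere of $\mathcal S_{\rm sh}$ gives $\lambda_R>0$.

We record for later use that this lower bound on $\int\iota_R(x,u)^2dx$ holds for all $u$ near that sphere. It also persists under small uniform changes of $K$ and $\nabla_xK$ on $\{|z|\le R\}\times\mathcal X$.

Finally, suppose $u\in\mathcal S_{\rm sh}$ is orthogonal to all gradients from the covering charts. Then (A.2) gives $\iota_R(\cdot,u)\equiv0$, so $u=0$. ∎

### A lemma on the local fits

The following lemma is used for both Theorems 3 and 4. In it, $P$ is a projection of rank $d$ and $\tilde P=\tilde B\tilde B^\top$.

**Lemma 1.** *Assume (C1), and fix $\kappa$, a box $D$ and a starting vector $\tilde a\in\mathbb R^r$. Suppose that:*

- *for $|a-\tilde a|\le c$, the score $\psi(a;X,Y)$ and its first two derivatives in $a$ are bounded by an envelope $G(X,Y)$ whose conditional moments of each order given $X$ are bounded;*
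- *a function $a(\cdot)$ on $D$ has bounded derivatives up to order $d+2$, satisfies (2.4), and has $P\nabla a=\nabla a$.*

*There is $\delta_0>0$, independent of $H$, with the following property. If $\sup_D|a-\tilde a|\le\delta_0$, then with high probability the errors $\Delta_Q=\nabla\hat a_Q(x_Q)-\nabla a(x_Q)$ satisfy these bounds in all retained cells.*

*(a) In the first pass, $\Delta_Q=O(\ell^{11/8})$.*

*(b) In a later pass with $\|\tilde P-P\|\le\ell$, put $\eta=\ell^{d/2+11/8}$. Then $\Delta_Q=O(\eta/\ell)$, $(I-P)\Delta_Q=O(\eta)$, and*

$$(I-P)\Delta_Q=\frac1{n'|Q|}\sum_i\{\phi_Q(X_i,Y_i)-E\phi_Q\}+O(\ell^{d+2}). \tag{A.3}$$

*The sum is over the fitting fold. The function $\phi_Q$ does not depend on that fold, and $|\phi_Q|\le O(1)\,G\,\mathbb 1\{X\in Q\}$.*

*Proof.* Cells are convex. By John's ellipsoid theorem, each has an affine image lying between the concentric balls of radii $1$ and $p$. Equivalence of norms on polynomials then gives $|b_Q|\le C$ on $Q$.

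For large $n$, $Q$ contains the product of its $k$-dimensional cube of side $\ell$ with a ball of radius $H^{-2}/2$ about $x_Q$ in the orthogonal directions. Hence $|Q|^{-1}$ and the number of cells are $O(\ell^{-k})$. Rescaling this product shows that every polynomial $f$ of the given degree with $\sup_Q|f|\le1$ satisfies

$$\nabla f(x_Q)=O(1/\ell),\qquad (I-\tilde P)\nabla f(x_Q)=O(1). \tag{A.4}$$

In case (b), the second bound also holds with $P$ in place of $\tilde P$.

Let $s=3$ in case (a) and $s=d+2$ in case (b). Let $\theta^*$ represent the Taylor polynomial of $a$ at $x_Q$ of degree $s-1$. Derivatives of $a$ vanish along the kernel of $P$, and $|P(x-x_Q)|=O(\ell)$ on $Q$. The Taylor remainder is therefore $O(\ell^s)$ throughout $Q$. With $F_Q=E\hat F_Q$, this and (2.4) give

$$F_Q(\theta^*)=O(\ell^s),\qquad |\theta^*-\tilde\theta|\le\delta_0+O(\ell^s).$$

Put $\eta=\ell^{k/2+11/8}$. Consider the following averages: $\hat F_Q(\theta^*)$, the Jacobians of $\hat F_Q$ at $\theta^*$ and $\tilde\theta$, the matrix $J_Q$, and $(n'|Q|)^{-1}\sum_{X_i\in Q}G_i$. In every pass, $(n\ell^k)^{-1}\le\ell^{k+3}$. By Rosenthal's inequality, each average has centered moment of order $2j$ equal to $O(\ell^{j(k+3)})$. It thus deviates from its mean by more than $\eta$ with probability $O(\ell^{j/4})$. Taking $j>4k$ shows that, with high probability, all deviations in all cells are at most $\eta$. This concentration bound for $J_Q$ uses only the envelope.

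On this event the second derivative of $\hat F_Q$ is bounded by $C$ on a ball of fixed radius about $\tilde\theta$. Consider a retained cell and the ball of radius $3\delta_0$ about $\theta^*$, which contains $\tilde\theta$. On this ball, the map $\theta\mapsto\theta-J_Q^{-1}\hat F_Q(\theta)$ has Lipschitz constant at most $C\delta_0/\kappa+O(\eta)$. This is at most $1/2$ if $\delta_0$ is small. The map moves $\theta^*$ by $O(\eta+\ell^s)$, so it sends the ball into itself.

The iteration therefore converges to a root with $\hat\theta-\theta^*=O(\eta+\ell^s)$. The same bound shows that $F_Q'(\theta^*)$ has a bounded inverse. Taylor expansion of $\hat F_Q(\hat\theta)=0$ gives

$$\hat\theta-\theta^*=-F_Q'(\theta^*)^{-1}\{\hat F_Q(\theta^*)-F_Q(\theta^*)\}+O(\eta^2+\ell^s).$$

Now apply (A.4). In case (a), $k=p\ge2$, so $(\eta+\ell^3)/\ell=O(\ell^{11/8})$. In case (b), $k=d$ and $\eta^2\le\ell^{d+2}\le\eta$. ∎

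### Proof of Theorem 3

*Step 1: the estimated charts are valid.* Let $\mathcal K$ be the set of entire functions with $F(0)=1$ and $|F(z)|\le\Lambda e^{\Lambda|z|^2}$. It is compact by Montel's theorem. The continuous positive functional

$$F\mapsto\max_{R\le\varrho\le R+1}\ \min_{|z|=\varrho}|F(z)|$$

is therefore at least some $3c_0>0$ on $\mathcal K$.

Put $e=|\tilde m-m|+|\tilde v-v|$. Then $|w(z,x)-1|\le Ce(x)$ for $|z|\le R+2$. By (2.6), the average of $e$ on each box is at most $1/H$. The sampling error of $\tilde K_D$ is $O_p(n^{-1/2})$ uniformly on that disc, by Cauchy's formula on a larger circle. Hence, with high probability,

$$\sup_{x\in D,\ |z|\le R+2}|\tilde K_D(z)-K(z,x)|\le C/H\quad\text{for all }D .$$

Take $H$ large enough that $C/H\le c_0$. On the selected circle, $|\tilde K_D|\ge2c_0$ and $|K(\cdot,x)|\ge c_0$ for $x\in D$. Thus $(D,\varrho_D)$ is a chart. By Rouché's theorem the two functions have equally many zeros inside the circle. Formula (A.1) gives $\sup_D|a-\tilde a_D|\le C/H$ and bounds the derivatives of $a$ by $C$.

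Here and below we use that the pairs $(F,\varrho)\in\mathcal K\times[R,R+1]$ with $\min_{|z|=\varrho}|F|\ge c_0$ form a compact set. On it, $r$ is locally constant and $W$ is continuous. Therefore $r\le C$, $|W|\ge c$ on the circle, and $|U|\le C$ on the disc. For large $H$, Lemma 1 applies with $G=Ce^{(R+1)|Y|}$.

*Step 2: most cells are retained.* Define the $r\times r$ matrix

$$T_{jl}=\frac1{2\pi i}\oint z^{j+l}\,\frac UW\,dz,\qquad 0\le j,l<r .$$

It is invertible. Indeed, a null vector gives a polynomial $f$ of degree less than $r$ with $\oint z^jfU/W\,dz=0$ for $j<r$. Division by $W$ extends this to all $j\ge0$. Then $fU/W$ has no pole in the disc, so $W$ divides $f$ and $f=0$. By compactness, the smallest singular value of $T$ is at least $2\Lambda\kappa_0$ for some $\kappa_0>0$.

Let $\Gamma_Q=|Q|^{-1}E(\mathbb 1_Qb_Qb_Q^\top)$, whose eigenvalues are at least $1/\Lambda$. Differentiating (2.3) shows that, with $T$ evaluated at $x_Q$ and the coordinates suitably ordered,

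$$\|EJ_Q+\Gamma_Q\otimes T\|\le C\Big(H^{-1}+|Q|^{-1}\int_Qe\Big).$$

For large $H$, every cell in which $e$ averages at most $1/H$ is thus retained with high probability. By (2.6), the other cells have total volume at most $H^{-p}$. The points lying in no cell have volume at most $2p/H$.

*Step 3: the retained cells carry the signal.* Let $M$ be (2.5) with the true gradients, so that $(I-P)M=0$. By (A.2), $\iota_R(x,u)\le C|\partial_ua(x)|$, and $\iota_R=0$ on ignored boxes. In the first pass, and in any later pass with $\|\tilde P-P\|\le\ell$, the gradient $\nabla a$ varies by $O(\ell)$ within a cell. Hence for unit $u\in\mathcal S_{\rm sh}$,

$$u^\top Mu\ge c\lambda-C/H-O(\ell).$$

For large $H$, the matrix $M$ has rank $d$ and its $d$th eigenvalue is bounded away from zero. By Lemma 1, $\hat M-M=o_p(1)$.

*Step 4: the eigenvectors.* Let $\hat M_d^+$ be the pseudoinverse of the best rank-$d$ approximation to $\hat M$. Then $\hat M_d^+=M^++o_p(1)$. The projection returned by the pass satisfies

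$$(I-P)\hat P=(I-P)\hat M\hat M_d^+,\qquad \|\hat P-P\|=\|(I-P)\hat P\|. \tag{A.5}$$

In the first pass this gives $\|\hat P-P\|=O_p(\ell^{11/8})=o_p(\ell^{4/3})$.

In a later pass with $\|\tilde P-P\|\le\ell$, Lemma 1(b) gives

$$(I-P)\hat M=\sum_Q|Q|\,(I-P)\Delta_Q\{\nabla a(x_Q)+\Delta_Q\}^\top=Z_n+O_p(\ell^{d+7/4}),$$

where

$$Z_n=\frac1{n'}\sum_i\sum_Q\{\phi_Q(X_i,Y_i)-E\phi_Q\}\,\nabla a(x_Q)^\top .$$

The retained cells are disjoint and were selected on other folds. Thus $Z_n$ is an average of conditionally i.i.d. centered matrices with bounded fourth moment, and $Z_n=O_p(n^{-1/2})$.

Since $n^{-1/2}=\ell_*^{d+3/2}$, (A.5) again gives an error $o_p(\ell^{4/3})$. By induction, $\|\tilde P-P\|\le\ell$ holds with high probability in every later pass.

In the last pass, $\ell^{d+7/4}=o(n^{-1/2})$, so $(I-P)\hat P=Z_nM^++o_p(n^{-1/2})$. The identity

$$\hat P-P=(I-P)\hat P+\hat P(I-P)-(\hat P-P)^2$$

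now yields (2.7). On the exceptional event for the earlier folds, set $\varphi_n=0$. ∎

### Proofs of Corollaries 1 and 2

The pilots are built from local averages of $Y$ and $Y^2$, whose sampling errors in $L_1$ are $O_p(n^{-1/4})$. Population averaging over the cubes is a contraction in $L_1$ of the design law. For large $n$ it leaves any fixed dyadic step function unchanged.

Approximate $m_0$ and $v_0$ in $L_1$ by bounded dyadic step functions, and apply these facts to $m$ and $m^2+v$. By (C1), the left side of (2.6) is at most $C\varepsilon+o_p(1)$. Take $\varepsilon$ small and apply Theorem 3. The last assertion of Corollary 1 uses Theorem 2(b).

For Corollary 2, the first pass has $\hat M-M=O_p(\ell^{11/8})=o_p(1/\log n)$. The conclusion follows from Step 3 and Weyl's inequality. ∎

### Proof of Theorem 4

*Step 1: choice of $R$.* Let $q$ be the dimension of the polynomials of degree at most $d+1$. Let $\mathcal F$ be the compact family of entire functions with

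$$|F(0)|\ge\Lambda^{-q},\qquad |F(z)|\le\Lambda^qe^{qA|z|}.$$

It contains $\mu_D(z)=E(e^{zm(X)}\mid X\in D)$. For every cell it also contains $\det\Gamma_Q(z)$, where

$$\Gamma_Q(z)=|Q|^{-1}E\{\mathbb 1_Q\,b_Qb_Q^\top e^{zm(X)}\}.$$

By Jensen's formula, each $F\in\mathcal F$ has at most $C_0R$ zeros in $|z|\le R+1$, with $C_0$ independent of $R\ge1$. By (3.1), choose $R$ so that

$$N_0=N\big((R-1)\min\sigma\big)>(p+2)C_0R .$$

Let $z_1,\dots,z_{N_0}$ be the simple zeros counted here. Write $\sigma_D$ for the value of $\sigma$ at the center $x_D$ of $D$.

By compactness, there is $c_1>0$ with the following property. For every $F\in\mathcal F$ and $s\in[\min\sigma,\max\sigma]$,

$$|F(z_j/s)|\ge c_1\quad\text{for all but at most }C_0R\text{ indices }j. \tag{A.6}$$

*Step 2: the starting values.* With high probability, $\tilde K_D(z)$ is within $C/H$ of $\mu_D(z)L(\sigma_Dz)$ on $|z|\le R+2$. Since $\tilde K_D(0)=1$, Jensen's formula bounds the number of starting values.

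Fix a small $\delta>0$. If $H$ is large, then:

- each $z_j/\sigma_D$ is within $\delta$ of a starting value;
- at most $C_0R$ starting values are farther than $\delta$ from every zero of $L(\sigma_D\,\cdot)$.

Indeed, if either statement failed for approximation errors tending to zero, we could extract limits of $\mu_D$ and $\sigma_D$ and contradict Hurwitz's theorem. Call the starting values in the second statement *false*.

Suppose $\tilde\zeta$ is within $\delta$ of $z_*/\sigma_D$, where $L(z_*)=0$. Differentiating $E(e^{zY}\mid X)=e^{zm}L(\sigma z)$ gives

$$\|EJ_Q-\sigma_DL'(z_*)\,\Gamma_Q(z_*/\sigma_D)\|\le C(\delta+1/H).$$

Choose $\kappa$ small, then $\delta$ small, then $H$ large. With high probability, two conclusions follow. If $z_*$ is a multiple zero, no cell is retained. If $z_*=z_j$, every cell with $|\det\Gamma_Q(z_j/\sigma_D)|\ge c_1$ is retained.

By (A.6), each cell fails this last inequality for at most $C_0R$ indices. Hence at most $2C_0R$ indices fail it on more than half of the cell volume in $D$. For small $\delta$, different indices give different starting values.

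Call an active starting value *genuine* if it is not false. It is then within $\delta$ of $z_*/\sigma_D$ for a simple zero $z_*$. There are at least $N_0-2C_0R>pC_0R$ genuine values. False votes therefore form a fraction less than $1/(p+1)$ of the active votes. It follows that $g_D$ lies in the convex hull of the genuine votes, since otherwise a half-space containing $g_D$ would contain only false votes.

*Step 3: the genuine votes.* Apply Lemma 1 to $a(x)=z_*/\sigma(x)$, with $G=Ce^{(R+2)|Y|}$. Since $\nabla a=-a\nabla\log\sigma$, each genuine vote $g$ satisfies

$$|g+\nabla\log\sigma(x_D)|\le C(\delta+1/H)+o_p(1).$$

In the first pass, $(I-P)g=O_p(\ell^{11/8})$. In a later pass with $\|\tilde P-P\|\le\ell$, averaging (A.3) over the retained cells gives

$$(I-P)g=O_p(n^{-1/2}+\ell^{d+2}).$$

All three bounds pass to $g_D$ by convexity. The first shows that $\hat M$ is close to $\int\nabla\log\sigma\,\nabla\log\sigma^\top dx$, so its $d$th eigenvalue is bounded away from zero. The other two bound $(I-P)\hat M$. By (A.5), the induction over passes proceeds as in Theorem 3, and the last pass has error $O_p(n^{-1/2})$. ∎

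### Proof of Theorem 5

(a) As $\varepsilon\to0$, the functions $K$ and $\nabla_xK$ of laws in $\mathcal U_\varepsilon$ converge to $K_0$ and $\nabla_xK_0$ uniformly on compact sets. This follows from (C3), the Arzelà–Ascoli theorem and the identity theorem.

Choose $d$ independent gradients of $K_0$. The corresponding gradients of $K$ converge to them and lie in $\mathcal S_{\rm sh}\subset\mathcal S_{\rm disp}$. Since $\dim\mathcal S_{\rm disp}=d$, the two subspaces coincide for small $\varepsilon$ and converge to their value at $\mathbb P_0$. By the stability recorded in the proof of Theorem 2, $\lambda_R$ is bounded away from zero on $\mathcal U_\varepsilon$ for some $R$. Decrease $\varepsilon$ if necessary and apply Corollary 1.

(b) We first show that a rough mean can imitate noise. Let $h(x,\xi)$ be bounded and measurable, with $\xi$ random. Divide $\mathcal X$ into $J^p$ equal cubes and give each an independent copy of $\xi$. On each cube, add $h(x,\xi)$ to the mean. This changes neither $v$ nor $K$.

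Unless two observations share a cube, they receive independent copies of $\xi$. The resulting mixture law of the sample is therefore within

$$\Lambda n^2J^{-p} \tag{A.7}$$

in total variation of an i.i.d. sample from $(X,Y+h(X,\xi))$, with $\xi$ independent of $(X,Y)$. We take $J$ so large that (A.7) tends to zero.

Choose unit vectors $u\in\mathcal S_{\rm disp}\cap\mathcal S_{\rm sh}^\perp$ and $u'\perp\mathcal S_{\rm disp}$ at $\mathbb P_0$. Let $x_c$ be the center of $\mathcal X$. For small $\gamma>0$, the map

$$\Phi(x)=x_c+(1-p\gamma)(I+\gamma uu'^\top)(x-x_c)$$

sends $\mathcal X$ into itself. Put $v_1=v_0\circ\Phi+C_1\gamma$, with $C_1$ large enough that $0\le v_1-v_0\le2C_1\gamma$. Let $\mathbb P_1$ be obtained from $\mathbb P_0$ by adding $\{v_1(X)-v_0(X)\}^{1/2}\xi$ to $Y$, where $\xi$ is an independent standard normal variable. Its associated functions are $m_0,v_1,K_0$, and it belongs to $\mathcal U_\varepsilon$ for small $\gamma$ once we check its dimension.

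For small $\gamma$, the gradients of $v_0$ on $\Phi(\mathcal X)$ span the same space as on $\mathcal X$. The invertible matrix $I+\gamma u'u^\top$ fixes $\mathcal S_{\rm sh}$. By (2.1), it carries the dispersion subspace of $\mathbb P_0$ onto that of $\mathbb P_1$. The latter thus has dimension $d$ and contains $u+\gamma u'$. The two projections are at distance at least $\gamma/2$.

Now apply the random-mean construction to $\mathbb P_0$ with

$$h(x,\xi)=\{v_1(x)-v_0(x)\}^{1/2}\,\xi\,\mathbb 1\{|\xi|\le2\sqrt{\log n}\},\qquad \gamma=c_2/\log n .$$

For small $c_2$, every realization belongs to $\mathcal U_\varepsilon$ and has the dispersion subspace of $\mathbb P_0$. The truncation affects a sample of size $n$ with probability at most $2/n$. By (A.7), the total variation distance between the mixture and $\mathbb P_1^{\otimes n}$ tends to zero.

Any estimator therefore errs by at least $\gamma/4$ with probability at least $1/2-o(1)$, either under $\mathbb P_1$ or under some component of the mixture. ∎

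### Proof of Proposition 1

Start from $m=0$ and let $\xi$ be uniform on $[-1,1]$. Use the random-mean construction with $h=(1+x_2)\xi$ when $\sigma=1+x_1$, and with $h=(1+x_1)\xi$ when $\sigma=1+x_2$. In both cases $|m|\le2$. By (A.7), both mixtures are arbitrarily close in total variation to an i.i.d. sample with

$$Y=(1+X_1)\epsilon+(1+X_2)\epsilon',$$

where $\epsilon,\epsilon'$ are independent and uniform. The two worst-case error probabilities of any test thus sum to at least one. ∎
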